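\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{A Short Proof of the MMSE Phase Transition for Gaussian Mixtures
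via Penalized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Renna,
Calderbank, Carin and Rodrigues on Gaussian mixture signals observed
through noisy linear measurements. As the noise vanishes, the minimum
mean-squared error (MMSE) has a floor if there are fewer measurements
than the largest rank of a component, and tends to zero if there are
more, for random and for optimally designed kernels. The method is to
run ridge regression over the support of the source. Comparing the
minimizer with the true signal gives two inequalities: one makes the
error converge to zero, and the other dominates it. No classifier, MMSE
formula or continuity theorem is needed. The same estimator also serves
to decide the case in which the number of random measurements equals the
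largest rank, and to prove the decay rates that those authors observed
numerically.
\end{abstract}

\section{Introduction}

Compressive sensing recovers a structured signal from fewer linear
measurements than it has entries~\cite{Candes06,Donoho06}. When there is
no noise and computation is unrestricted, very few are needed: a fixed
$s$-sparse vector is almost surely identified by $s+1$ Gaussian
measurements~\cite{Baron09}. Similar counts hold for unions of
subspaces~\cite{Blumensath09} and for general low-dimensional random
vectors~\cite{Wu10,Alberti18}.

A Gaussian mixture model (GMM) with low-rank covariances places a prior
on a finite union of affine spaces, and is widely used for image
patches~\cite{Chen10,Yu12}. With a prior and with noise, the natural
question is whether the minimum mean-squared error (MMSE) vanishes
together with the noise. Let $\ell$ be the number of measurements and
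$s_{\max}$ the largest rank of a component. The main result of Renna,
Calderbank, Carin and Rodrigues~\cite[Theorems 2, 3 and 6]{Renna14} is
that $\ell\ge s_{\max}$ is necessary and $\ell>s_{\max}$ is sufficient,
both for almost every Gaussian kernel and for kernels designed to
minimize the MMSE. An analogue with side information appears
in~\cite{Renna16}.

Most of the work lies in sufficiency. The proof in~\cite{Renna14}
estimates the class and then applies its Wiener filter. It divides the
pairs of classes into three cases, of which two rely on
misclassification bounds from~\cite{Reboredo13} and the third on four
limits of traces for a mismatched filter. A second proof can be
assembled from general results, and we regard it as known. One takes a
measurable decoder that is exact in the absence of
noise~\cite[Theorem II.1]{Alberti18}, and then invokes upper
semicontinuity of the MMSE~\cite[Theorem III.1]{Domanovitz25} (see
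also~\cite{Wu12}). Since that decoder need not be continuous, the whole
passage from exact to noisy measurements is then carried by the
semicontinuity theorem.

This paper shows that a single comparison does the work of both the
classification analysis and the semicontinuity theorem. It contributes:
\begin{itemize}
\item A two-paragraph proof of the sufficient condition, which uses only
the rank of a Gaussian matrix, Fubini's theorem and dominated
convergence;
\item A direct proof of the necessary condition that is uniform in the
kernel, so that designed kernels are covered without solving any design
problem;
\item Two refinements, which the main proof does not use: an exact
criterion for random kernels at $\ell=s_{\max}$, and bounds on the MMSE
decay for $\ell>s_{\max}$.
\end{itemize}

The ingredients have clear precedents. Fixing the signal before drawing
the kernel, which produces the count $s+1$, is the idea behind the
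noiseless results~\cite{Baron09,Wu10,Alberti18}. Least squares over a
model set is the ideal decoder studied in~\cite{Bourrier14}, and Keriven
and Gribonval~\cite{Keriven18} analyze it under a lower isometry bound
at a fixed signal, as we do. Comparing a penalized objective with its
value at the truth is a standard step in Tikhonov
regularization~\cite{Engl96}. Our estimator is also a stripped-down form
of the piecewise linear estimator of~\cite{Yu12}, with one penalty for
all classes. What we add is the observation that this common penalty
bounds the error uniformly in the noise level, and that this alone turns
the noiseless dimension count into the mean-square theorem.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:gauss} treats
one Gaussian, Section~\ref{sec:gmm} treats mixtures,
Section~\ref{sec:design} treats designed kernels, and
Section~\ref{sec:concl} concludes. Theorems~\ref{th:nec}, \ref{th:suff}
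and~\ref{th:design} contain the theorems of~\cite{Renna14} with the same
numbers, and are proved in full where they are stated. The appendices
concern only the two refinements. The single-Gaussian expansions and the
water-filling kernel of~\cite{Renna14} are neither used nor rederived.

Vectors and matrices are set in bold, $(\cdot)^\dag$ is the transpose,
$\|\cdot\|$ is the Euclidean norm and $\mathrm{Im}(\cdot)$ is the column
space.

\section{System model}
\label{sec:model}

A signal $\bx\in\R^n$ is observed through a kernel
$\bPhi\in\R^{\ell\times n}$ as
\begin{equation}
\by=\bPhi\bx+\sigma\bz,
\label{eq:model}
\end{equation}
where $\sigma>0$ and $\bz\sim\mathcal{N}(\mathbf{0},\mathbf{I}_\ell)$.
The signal has a class $c\in\{1,\dots,K\}$, equal to $k$ with
probability $p_k>0$, and $\bx\sim\mathcal{N}(\bmu_k,\bSig_k)$ given
$c=k$. The noise is independent of $(c,\bx)$. We write
\begin{equation}
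\cS_k=\mathrm{Im}(\bSig_k),\quad \cA_k=\bmu_k+\cS_k,\quad
\cU=\bigcup_{k}\cA_k,
\end{equation}
and put $s_k=\dim\cS_k$ and $s_{\max}=\max_k s_k$. Thus $\cA_k$ is the
support of class $k$, and $\bx\in\cU$ almost surely.

Performance is measured by
\begin{equation}
\MMSE(\sigma^2,\bPhi)=\min_f\,\E\|\bx-f(\by)\|^2,
\end{equation}
where $f$ ranges over Borel maps and the kernel is held fixed in the
expectation. Adding independent noise to $\by$ cannot lower the MMSE, so
the MMSE is monotone in $\sigma$ and has a limit as $\sigma\to0$. A
positive limit is called an \emph{error floor}.

A \emph{random kernel} has independent zero-mean Gaussian entries with a
common positive variance. We use only one of its properties: for each
fixed linear subspace $\cV\subseteq\R^n$,
\begin{equation}
\dim(\bPhi\cV)=\min\{\ell,\dim\cV\}\quad\text{with probability 1}.
\label{eq:rank}
\end{equation}
Indeed, if the columns of $\bB$ are an orthonormal basis of $\cV$, then
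$\bPhi\bB$ again has independent Gaussian entries, so it almost surely
has full rank. In particular, $\bPhi$ is almost surely injective on
$\cV$ when $\dim\cV\le\ell$.

\section{Gaussian sources}
\label{sec:gauss}

We begin with a single Gaussian of rank $s$. The usual null-space
argument shows that fewer than $s$ measurements miss one of its
coordinates altogether.

\begin{theorem}
\label{th:gauss}
In model \eqref{eq:model}, let $\bx\sim\mathcal{N}(\bmu,\bSig)$ with
$s=\rank(\bSig)>\ell$, and let $\lambda$ be the smallest positive
eigenvalue of $\bSig$. Then $\MMSE(\sigma^2,\bPhi)\ge\lambda$ for every
$\bPhi$ and every $\sigma$.
\end{theorem}

\begin{IEEEproof}
Write $\bx=\bmu+\bF\bg$, where $\bF\in\R^{n\times s}$,
$\bF\bF^\dag=\bSig$ and $\bg\sim\mathcal{N}(\mathbf{0},\mathbf{I}_s)$.
Since $\ell<s$, some unit vector $\bu$ satisfies
$\bPhi\bF\bu=\mathbf{0}$. Split $\bg=t\bu+\bg'$ with $t=\bu^\dag\bg$.
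Then $t$ is standard normal and independent of $(\bg',\bz)$, while $\by$
is a function of $(\bg',\bz)$. Every error $\bx-f(\by)$ is therefore
$t\bF\bu$ plus a function of $(\bg',\bz)$. Averaging over $t$ first
gives $\E\|\bx-f(\by)\|^2\ge\|\bF\bu\|^2\ge\lambda$.
\end{IEEEproof}

When $\ell\ge s$, a random kernel is almost surely injective on the
support, and an affine left inverse has mean-squared error
$\mathcal{O}(\sigma^2)$. The reason is that the error lies in a subspace
on which the kernel is injective. For a mixture we shall use the same
reason, with subspaces that depend on the signal and have one more
dimension.

\section{GMM sources}
\label{sec:gmm}

\subsection{Necessary condition}

As in~\cite{Renna14}, the lower bound for a mixture comes from
conditioning on the class.

\begin{theorem}
\label{th:nec}
In model \eqref{eq:model} with a GMM source, let $\ell<s_{\max}$. Then
there is $\delta>0$, depending only on the source, such that
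\begin{equation}
\MMSE(\sigma^2,\bPhi)\ge\delta
\quad\text{for every $\bPhi$ and every $\sigma$}.
\end{equation}
In particular, the MMSE can tend to zero only if $\ell\ge s_{\max}$.
\end{theorem}

\begin{IEEEproof}
Choose $k$ with $s_k>\ell$, and let $\lambda$ be the smallest positive
eigenvalue of $\bSig_k$. By Theorem~\ref{th:gauss}, every estimator has
mean-squared error at least $\lambda$ given $c=k$. Take
$\delta=p_k\lambda$.
\end{IEEEproof}

\subsection{Sufficient condition}

For the upper bound we use ridge regression over the support:
\begin{equation}
\hat\bx=\arg\min_{\bv\in\cU}
\left\{\|\bv\|^2+\frac{\|\by-\bPhi\bv\|^2}{\sigma^2}\right\}.
\label{eq:ridge}
\end{equation}
On each $\cA_k$ this strictly convex quadratic has a unique minimizer,
which is affine in $\by$. We keep the best of these $K$ points and break
ties by index, so $\hat\bx$ is a Borel function of $\by$.

\begin{theorem}
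\label{th:suff}
In model \eqref{eq:model} with a GMM source and a random kernel, let
$\ell>s_{\max}$. Then, with probability 1,
\begin{equation}
\lim_{\sigma\to0}\MMSE(\sigma^2,\bPhi)=0.
\end{equation}
\end{theorem}

\begin{IEEEproof}
At $\bv=\bx$ the objective in \eqref{eq:ridge} equals
$r^2:=\|\bx\|^2+\|\bz\|^2$, which does not depend on $\sigma$. Hence
both $\bv=\bx$ and $\bv=\hat\bx$ satisfy $\|\bv\|\le r$ and
$\|\by-\bPhi\bv\|\le\sigma r$. By the triangle inequality, the error
$\be=\hat\bx-\bx$ obeys
\begin{equation}
\|\be\|\le2r,\qquad \|\bPhi\be\|\le2\sigma r.
\label{eq:key}
\end{equation}

Since $\hat\bx\in\cU$, the error lies in one of the $K$ subspaces
\begin{equation}
\cV_k(\bx)=\cS_k+\spn\{\bmu_k-\bx\},
\end{equation}
each of dimension at most $s_{\max}+1\le\ell$. For every fixed $\bx$,
almost every kernel is injective on each of them, by \eqref{eq:rank}. By
Fubini's theorem,\footnote{The event is Borel in $(\bPhi,\bx)$: it says
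that $\rank(\bPhi\mathbf{M}_k)=\rank(\mathbf{M}_k)$ for all $k$, where
$\mathbf{M}_k=[\,\bSig_k,\ \bmu_k-\bx\,]$.} almost every kernel has this
property for almost every $\bx$. Fix such a kernel. For almost every
$\bx$ there is then $\gamma(\bx)>0$ with
$\|\bPhi\bv\|\ge\gamma(\bx)\|\bv\|$ on each $\cV_k(\bx)$. The second
inequality in \eqref{eq:key} gives
$\|\be\|\le2\sigma r/\gamma(\bx)\to0$ almost surely. The first gives
$\|\be\|^2\le4r^2$, which is integrable. By dominated convergence,
$\MMSE(\sigma^2,\bPhi)\le\E\|\be\|^2\to0$.
\end{IEEEproof}

The proof never asks whether $\hat\bx$ lies in the correct class, so
equal, parallel, nested and intersecting supports need no separate
treatment. Of the signal and the noise it uses only $\bx\in\cU$ and
$\E\,r^2<\infty$. It therefore applies unchanged to non-Gaussian sources
on $\cU$ and to non-Gaussian noise, provided both have finite second
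moments.

The first inequality in \eqref{eq:key} is what the penalty supplies, and
one cannot dispense with it by integrating the second. For example, take
two skew lines in $\R^3$ and $\ell=2$. Their images almost surely cross,
so $\bPhi\ba=\bPhi\bb$ for distinct points $\ba\in\cA_1$ and
$\bb\in\cA_2$. Testing $\bv=\bb-\bx$ shows that
$\gamma(\bx)=\mathcal{O}(\|\bx-\ba\|)$ near $\ba$, so $\gamma^{-2}$ is
not integrable along $\cA_1$.

\subsection{The MMSE phase transition}

Theorems~\ref{th:nec} and~\ref{th:suff} together give the phase
transition of~\cite{Renna14} for random kernels:
\begin{itemize}
\item For $\ell<s_{\max}$, there is an error floor;
\item For $\ell>s_{\max}$, the MMSE almost surely tends to zero.
\end{itemize}
At $\ell=s_{\max}$, it is noted in~\cite{Renna14} that either behavior
can occur. The first refinement says which one does.

\begin{theorem}
\label{th:boundary}
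In model \eqref{eq:model} with a GMM source and a random kernel, let
$\ell=s_{\max}$. If all classes of rank $s_{\max}$ have the same
support, then the MMSE tends to zero with probability 1. Otherwise there
is an error floor with probability 1.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:boundary}.
\end{IEEEproof}

The second refinement derives from \eqref{eq:key} the orders of decay
seen in the experiments of~\cite[Section VI]{Renna14}. Expansions for a
related, approximately low-rank model are given in~\cite{Renna16}.

\begin{theorem}
\label{th:rate}
In model \eqref{eq:model} with a GMM source and a random kernel, let
$j\in\{1,2\}$ and $\ell\ge s_{\max}+j$. Then, with probability 1,
\begin{equation}
\MMSE(\sigma^2,\bPhi)=\mathcal{O}(\sigma^j)
\quad\text{as }\sigma\to0,
\end{equation}
with a constant that depends on the source and on $\bPhi$.
\end{theorem}

\begin{IEEEproof}
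See Appendix~\ref{app:rate}.
\end{IEEEproof}

\section{Designed kernels}
\label{sec:design}

Suppose now that the kernel is optimized at each noise level, under the
power constraint of~\cite{Renna14}:
\begin{equation}
\MMSE^\star(\sigma^2)=
\inf_{\mathrm{tr}(\bPhi\bPhi^\dag)\le\ell}\MMSE(\sigma^2,\bPhi).
\end{equation}
The optimal kernel may vary with $\sigma$, but we need no information
about it.

\begin{theorem}
\label{th:design}
In model \eqref{eq:model} with a GMM source, $\MMSE^\star(\sigma^2)$ is
bounded away from zero if $\ell<s_{\max}$, and tends to zero as
$\sigma\to0$ if $\ell>s_{\max}$.
\end{theorem}

\begin{IEEEproof}
The first claim holds because Theorem~\ref{th:nec} is uniform in the
kernel. For the second we compare with one fixed kernel, as
in~\cite{Renna14}. Take any $\bPhi_0$ that satisfies the conclusion of
Theorem~\ref{th:suff}, and $a>0$ such that $a\bPhi_0$ meets the power
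constraint. Dividing the measurements by $a$ gives
\begin{align*}
\MMSE^\star(\sigma^2)&\le\MMSE(\sigma^2,a\bPhi_0)\\
&=\MMSE(\sigma^2/a^2,\bPhi_0),
\end{align*}
which tends to zero.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}

The MMSE phase transition for Gaussian mixtures follows from two
dimension counts. Below $s_{\max}$ measurements, every kernel misses a
Gaussian coordinate of some class. Above $s_{\max}$, the error of any
estimator with values in the support lies in one of $K$ subspaces of
dimension at most $s_{\max}+1$, on each of which a random kernel is
injective. A ridge penalty converts this injectivity into mean-square
convergence. The criterion obtained at $\ell=s_{\max}$ is for random
kernels; we do not characterize designed kernels in that case.

\appendices

\section{Proof of Theorem~\ref{th:boundary}}
\label{app:boundary}

In both appendices $\sigma\le1$, and $C$ denotes a finite constant that
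depends only on the source and the kernel and may change between
occurrences.

By \eqref{eq:rank}, we may assume that $\bPhi$ is injective on each
$\cS_k$. Then $\|\by-\bPhi\bv\|$ has a unique minimizer $L_k(\by)$ over
$\bv\in\cA_k$. The map $L_k$ is affine and inverts $\bPhi$ on $\cA_k$,
so
\begin{equation}
\|L_k(\by)-\bx\|\le C\sigma\|\bz\|\quad\text{when }c=k.
\label{eq:inverse}
\end{equation}
If $s_k=\ell$, then $\bPhi\bSig_k\bPhi^\dag$ is invertible. In that case
$\bPhi\bx$ has a positive density on $\R^\ell$ given $c=k$, and the
conditional density $q_k^\sigma$ of $\by$ converges to it pointwise.

\subsection{One support of maximal dimension}

Let $L$ be the map $L_k$ shared by the classes of rank $\ell$. If there
are no other classes, \eqref{eq:inverse} proves the claim. Otherwise,
let $\cU_0$ be the union of the remaining supports, and let $\hat\bx_0$
be the estimator \eqref{eq:ridge} with $\cU_0$ in place of $\cU$. Output
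$\hat\bx_0$ if $\mathrm{dist}(\by,\bPhi\cU_0)\le\sqrt\sigma$, and
$L(\by)$ otherwise.

When $s_c<\ell$, the distance is at most $\sigma\|\bz\|$, so the output
is $\hat\bx_0$ for all small $\sigma$. The proof of
Theorem~\ref{th:suff}, applied to the source conditioned on $s_c<\ell$,
shows that $\hat\bx_0\to\bx$ almost surely for almost every kernel. When
$s_c=\ell$, the point $\bPhi\bx$ almost surely avoids the closed
Lebesgue-null set $\bPhi\cU_0$. The output is then $L(\by)$ for all
small $\sigma$, and it tends to $\bx$ by \eqref{eq:inverse}.

It remains to dominate the output. The penalized minimizer on $\cA_k$
has a residual no smaller than that of $L_k(\by)$, so its norm is no
larger. The output therefore has norm at most
$\max_k\|L_k(\by)\|\le C(1+r)$, and dominated convergence applies.

\subsection{Two supports of maximal dimension}

Relabel the classes so that $s_1=s_2=\ell$ and $\cA_1\ne\cA_2$. The
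affine maps $L_1$ and $L_2$ have different ranges, so they differ almost
everywhere. For any estimator $f$, two applications of
$\|\ba+\bb\|^2\le2\|\ba\|^2+2\|\bb\|^2$, together with
\eqref{eq:inverse}, give
\begin{align*}
&\frac12\int\min\{p_1q_1^\sigma,p_2q_2^\sigma\}\,
\|L_1-L_2\|^2\,d\by\\
&\qquad\le\sum_{k=1}^2p_k\,
\E\big[\|L_k(\by)-f(\by)\|^2\,\big|\,c=k\big]\\
&\qquad\le2\,\E\|\bx-f(\by)\|^2+C\sigma^2.
\end{align*}
The first line does not depend on $f$, and by Fatou's lemma its lower
limit as $\sigma\to0$ is positive. Hence there is an error floor.

\section{Proof of Theorem~\ref{th:rate}}
\label{app:rate}

We use the estimator \eqref{eq:ridge}. It suffices to show, for each
pair of classes $(k,m)$, that with probability 1
\begin{equation}
T_{km}:=\E\big[\|\be\|^2\,\mathbf{1}\{\hat\bx\in\cA_m\}
\,\big|\,c=k\big]=\mathcal{O}(\sigma^j).
\end{equation}
Throughout, we work on the event that $c=k$ and $\hat\bx\in\cA_m$.

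\subsection{The case $\dim(\cS_k+\cS_m)<s_m+j$}

The error lies in the fixed subspace
$\cS_k+\cS_m+\spn\{\bmu_m-\bmu_k\}$, whose dimension is at most
$s_m+j\le\ell$. The kernel is almost surely injective on it, so
\eqref{eq:key} gives $\|\be\|\le C\sigma r$. Thus $T_{km}\le C\sigma^2$.

\subsection{The case $\dim(\cS_k+\cS_m)\ge s_m+j$}

By \eqref{eq:rank}, $\bPhi(\cS_k+\cS_m)$ almost surely has dimension at
least $s_m+j$. Write $\bx=\bmu_k+\bF\bg$ with
$\bg\sim\mathcal{N}(\mathbf{0},\mathbf{I}_{s_k})$, and let $\bP$ be the
orthogonal projector onto $(\bPhi\cS_m)^\perp$. The matrix
$\bB=\bP\bPhi\bF$ has image $\bP\bPhi(\cS_k+\cS_m)$, so its rank is at
least $j$. With $\ba=\bP\bPhi(\bmu_m-\bmu_k)$, \eqref{eq:key} gives
\begin{equation}
\|\ba-\bB\bg\|=\|\bP\bPhi\be\|\le2\sigma r.
\label{eq:slab}
\end{equation}

The vector $\bh=(\bg,\bz)$ is standard Gaussian in $\R^N$, where
$N=s_k+\ell$. For an integer $i\ge1$, consider the shell
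$i-1\le\|\bh\|<i$. There $r\le Ci$, hence $\|\be\|^2\le Ci^2$, and the
density of $\bh$ is at most $\exp(-(i-1)^2/2)$. By the singular value
decomposition of $\bB$, condition \eqref{eq:slab} confines $j$
orthonormal coordinates of $\bh$ to fixed intervals of length at most
$C\sigma i$. The other $N-j$ coordinates lie in $[-i,i]$. The part of
the shell on which \eqref{eq:slab} holds thus has volume at most
$C\sigma^ji^N$. Summing over the shells,
\begin{equation}
T_{km}\le C\sigma^j\sum_{i\ge1}i^{N+2}\exp\big(-(i-1)^2/2\big)
=\mathcal{O}(\sigma^j).
\end{equation}

\end{document}
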